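\documentclass[12pt]{amsart}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newtheorem{problem}{Problem}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}

\title[The Most Dangerous Forcing for Noisy R-Tipping]{The Most Dangerous Forcing for Scalar R-Tipping with Noise: Symmetric Troughs and the Weak Noise Regime}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We ask which forcing $\lambda(t)$ of speed at most $M$ and arclength at most $L$ is most likely to tip the system $dx=f(x+\lambda(t))\,dt+\sqrt{2\eps}\,dW$. Here $f$ is smooth and grows at infinity so that tipping means blow-up, and risk is measured relative to the unforced system. Suppose $f$ is even and non-decreasing on $[0,\infty)$, like the standard prototype $x^2-1$. Then \textit{at every noise level}, slowing down any part of an increasing shift strictly lowers the risk, and the linear ramp is the unique most dangerous forcing up to time translation. This gives a tight, shape-independent bound on the tipping probability, and tight threshold speeds for a prescribed risk. For a one-sided basin on which $f$ has arbitrary shape, we find the most dangerous forcing when the noise is weak, the time window is fixed and long enough, and $(M,L)$ is a nondegenerate pair that is safe without noise. It consists of exactly one ramp for each trough of $f$ below an explicit level. So the optimality of the linear ramp, which without noise does not depend on the shape of $f$, can be destroyed by arbitrarily weak noise.
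\end{abstract}

\maketitle

Critical rates for rate-induced tipping \cite{AWVC,APW} usually belong to one chosen forcing profile. Zhang \cite{Zhang,ZhangThesis} removed this dependence for the scalar equation $\dot x=f(x+\lambda(t))$: if any forcing of given arclength and maximum speed causes tipping, then a linear ramp does. The resulting threshold speed is safe whatever the profile. With noise, however, tipping occurs well below the critical rate, and safety becomes a matter of probability. Ritchie and Sieber \cite{RS16,RS17} approximated this probability, Slyman and Jones \cite{SJ} studied the most likely tipping path, and recent work treats multiscale systems \cite{DAF} and strong pulses \cite{Pulse}. In these studies the profile is prescribed. Forcing has also been optimized at the level of the weak noise exponent \cite{SD,KD}. We know of no earlier result identifying the forcing that maximizes the tipping probability itself in this model.

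We give two such results. Theorem \ref{thm:symmetric}, the main one, holds at every noise level, speed and arclength when $f$ has a single symmetric trough. Theorem \ref{thm:general} drops the assumption on the shape of $f$, but requires weak noise, a fixed time window, and a nondegenerate speed and arclength below the deterministic threshold. Both use the growth condition (A) of Section \ref{sec:setting}.

\section{Introductory Examples}

Throughout, $\lambda_{M,L}(t)=\min\{\max\{Mt,0\},L\}$ denotes the linear ramp of slope $M$ and height $L$.

\subsection{Noisy Prototype}

\begin{example}\label{ex:prototype}
The model studied in \cite{RS16,RS17,SJ} is
\[
dx=\big((x+\lambda)^2-1\big)\,dt+\sqrt{2\eps}\,dW,\qquad
\lambda(t)=\frac L2\left(1+\tanh\frac{Lrt}{2}\right).
\]
For $\eps=0$ and $L>2$, no forcing of arclength $L$ causes tipping if its speed stays below a number $m_c(L)$, and the ramp of slope $m_c(L)$ is critical \cite{Zhang}. For $\eps>0$, almost every solution blows up eventually, even without forcing. To isolate the effect of the forcing, we run a forced and an unforced copy with the same noise. We then ask how likely the forced copy is to tip, given that the unforced copy survives for a long time. We call this the \textit{risk} of the forcing.

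We will see that for every $\eps$ the risk is a non-decreasing function of $r$. Moreover, the risk of the single ramp $\lambda_{M,L}$ bounds that of every forcing with speed at most $M$ and arclength at most $L$.
\end{example}

\subsection{Two-Trough Prototype}

\begin{example}\label{ex:two}
Let $f(x)=(x^2-1)(x^2+\frac14)$. The rest points and the basin are those of Example \ref{ex:prototype}, and without noise the linear ramp is still optimal. But $f$ now has two troughs of depth $25/64$, separated by a point of depth $1/4$. Theorem \ref{thm:general} shows that for each $M$ there is a range of $L$ in which, for weak noise, the ramp is beaten by an exponentially large factor. It is more dangerous to push through the first trough, pause while the noise carries the state across the shallow middle, and then push through the second.
\end{example}

\section{Pauses in Co-Moving Coordinates}

As in \cite{Zhang}, put $y=x+\lambda$ and $u=\dot\lambda$, so that
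\begin{equation}\label{eq:sde}
dy=\big(f(y)+u(t)\big)\,dt+\sqrt{2\eps}\,dW.
\end{equation}
The control $u$ is deterministic and cannot react to the noise. For $f(y)=y^2-1$ it can also be read as a temporary displacement of the parameter of a fold bifurcation, with peak at most $M$ and integral at most $L$.

The deterministic proof shows that pauses are wasteful and then uses $y$ as the independent variable. With noise the second step is unavailable, and by Example \ref{ex:two} the first can be false. We will instead express the effect of a short pause as the signed area $\int F\,dP$ enclosed by a plane curve $y\mapsto(P(y),F(y))$. The coordinate $P$ depends only on the forcing before the pause, and $F$ only on the forcing after it. A reflection argument will determine the sign of this area.

\begin{remark}
Three classical tools enter. The passage to $P$ and $F$ is a Darboux transformation \cite{Crum}, the relation between past and future is an instance of Siegmund duality \cite{Siegmund}, and the reflection argument uses mirror coupling \cite{LR}.
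\end{remark}

\section{Formal Setting}\label{sec:setting}

We always assume the following.
\begin{itemize}
\item[(A)] $f\in C^\infty(\R)$ and $f(y)\to+\infty$ as $|y|\to\infty$. Outside a compact set, $1/f$ is integrable and each ratio $f^{(j)}/f$ is bounded.
\end{itemize}
Every nonconstant polynomial of even degree with positive leading coefficient qualifies. By (A), $f$ is bounded below, $|f'|\le C(1+|f|)$, and $f$ and its derivatives grow at most exponentially. Primes denote derivatives in the state variable.

A \textbf{forcing} is a Lipschitz function $\lambda:\R\to\R$ that is zero for large negative $t$ and constant for large positive $t$. Its \textbf{speed} is $\|u\|_\infty$ and its \textbf{arclength} is $\int|u|\,dt$.

Write $w=\sqrt{2\eps}\,W$, and let $\|w\|$ be its maximum modulus on the time interval $[0,T]$ under consideration. Equation \eqref{eq:sde} can be solved path by path. Since $f$ is bounded below, solutions blow up only to $+\infty$. We call the blow-up time $\tau$ the \textbf{tipping time} and set $y_t=\infty$ for $t\ge\tau$. Functions inside expectations are taken to vanish at $\infty$. We use three pathwise facts.
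\begin{itemize}
\item[(P1)] For $s\le t\le T$ we have $y_t\ge y_s-CT-2\|w\|$, where $C$ depends only on $f$ and a bound for the speed.
\item[(P2)] $y_T$ is non-decreasing in $y_0$ and in $u$. If $y_T<\infty$, it increases strictly when $u$ is increased on a subset of $[0,T]$ of positive measure.
\item[(P3)] $y_T\in(-\infty,\infty]$ is continuous in $y_0$, and in $\lambda$ under uniform convergence with bounded speeds.
\end{itemize}
The last two are ODE comparison and continuous dependence, with (P1) covering the case of blow-up. Survival up to any finite time has positive probability, since Wiener measure has full support.

\subsection{Tipping Induced by Noise Alone}

The role of the attracting rest point is taken by a quasi-stationary distribution; see \cite{CMS} for the general theory. Fix a function $V$ with $V'=-f$.

\begin{proposition}\label{prop:ground}
There are $k>0$ and a smooth, positive, strictly decreasing function $\psi_0$ such that
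\[
\eps\psi_0''+f\psi_0'+k\psi_0=0,\qquad \psi_0(-\infty)=1.
\]
The function $Z(y)=\int_{-\infty}^y e^{-V/\eps}\psi_0$ is bounded, and
\begin{equation}\label{eq:q0}
q_0:=-\psi_0'=\frac k\eps\,e^{V/\eps}Z.
\end{equation}
Both $\psi_0$ and $q_0$ are bounded and decay faster than any exponential at $+\infty$.
\end{proposition}

\begin{proof}
Since $f'/f^2\to0$, l'H\^opital's rule gives $e^{V(z)/\eps}\int_{-\infty}^ze^{-V/\eps}\sim\eps/f(z)$ as $z\to\pm\infty$. This function of $z$ is therefore bounded and integrable. By the Arzel\`a--Ascoli theorem,
\[
\mathcal G\chi(y)=\frac1\eps\int_y^\infty e^{V(z)/\eps}\int_{-\infty}^z e^{-V(x)/\eps}\chi(x)\,dx\,dz
\]
defines a compact positive operator on $C[-\infty,\infty]$. Its spectral radius is positive, because a compactly supported $\chi\ge0$ satisfies $\mathcal G\chi\ge c\chi$ for some $c>0$. The Krein--Rutman theorem gives $k>0$ and a nonzero $\psi_0\ge0$ with $\psi_0=k\mathcal G\psi_0$. After normalization, only the boundedness of $Z$ and the decay remain to be shown. Put
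\[
\delta(y)=\frac k\eps\iint_{y<x<z}e^{(V(z)-V(x))/\eps}\,dx\,dz,
\]
which tends to $0$ at $+\infty$. For $z>y$ we have $Z(z)\le Z(y)+\psi_0(y)\int_y^ze^{-V/\eps}$. Integrating \eqref{eq:q0} then gives
\[
\psi_0(y)\le\frac k\eps Z(y)\int_y^\infty e^{V/\eps}+\delta(y)\psi_0(y).
\]
Where $\delta\le\frac12$, it follows that $Z'/Z\le-2\delta'$. Hence
\begin{equation}\label{eq:Ztail}
Z(\infty)\le e^{2\delta(y)}Z(y)\qquad\text{whenever }\delta(y)\le\tfrac12.
\end{equation}
The decay now follows from \eqref{eq:q0}, since $V(y)/y\to-\infty$ as $y\to+\infty$.
\end{proof}

Define
\[
\Phi_0=Z/Z(\infty),\qquad \phi_0=\Phi_0',\qquad N=\int\phi_0\psi_0\,dy.
\]
By \eqref{eq:q0}, $\eps\Phi_0''-f\Phi_0'+k\Phi_0=0$. Without forcing, It\^o's formula gives $\E_y\psi_0(y_t)=e^{-kt}\psi_0(y)$. The unforced semigroup is symmetric with respect to $e^{-V/\eps}dy$, so the initial density $\phi_0$ evolves into $e^{-kt}\phi_0$. Thus $\phi_0$ is quasi-stationary, and $k$ is the background tipping rate. Unless stated otherwise, the initial state has density $\phi_0$ and is independent of $W$.

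\subsection{Tipping Attributable to the Forcing}

\begin{proposition}\label{prop:limit}
If $u$ vanishes outside $[0,T]$, then
\[
\lim_{t\to\infty}e^{kt}\,\Prob(\tau>t)=N^{-1}e^{kT}\,\E\psi_0(y_T).
\]
\end{proposition}

\begin{proof}
Let $\chi_t(y)=e^{kt}\Prob_y(\tau>t)$ for the unforced equation. By the Markov property at time $T$, it suffices to show that $\chi_t\to\psi_0/N$ pointwise and boundedly.

The operators $Q_t\varphi(y)=e^{kt}\E_y[(\psi_0\varphi)(y_t)]/\psi_0(y)$ form the semigroup of a conservative scalar diffusion. It has the invariant probability $\pi=N^{-1}\phi_0\psi_0\,dy$, and is therefore ergodic. As $1/\psi_0\in L^1(\pi)$, the functions $\chi_t/\psi_0=Q_t(1/\psi_0)$ converge to $1/N$ in $L^1(\pi)$. They are non-decreasing in $y$, because $1/\psi_0$ is, so the convergence is pointwise. Finally, $\chi_t\le\chi_t(0)/\psi_0(0)$ everywhere. For $y\le0$ this follows from the monotonicity of $\chi_t/\psi_0$, and for $y\ge0$ from that of $\chi_t$.
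\end{proof}

\begin{definition}
The \textbf{risk} of such a forcing is
\begin{equation}\label{eq:risk}
\Pi[\lambda]=1-\lim_{t\to\infty}e^{kt}\,\Prob(\tau>t)=1-N^{-1}e^{kT}\,\E\psi_0(y_T).
\end{equation}
We write $\Pi(M,L)=\Pi[\lambda_{M,L}]$.
\end{definition}

By quasi-stationarity, delaying a forcing does not change its risk, so the definition extends to all forcings by time translation. If $\lambda$ is non-decreasing and $\tau_0$ is the tipping time of the unforced copy, then $\tau\le\tau_0$ and
\[
\Pi[\lambda]=\lim_{t\to\infty}\Prob(\tau\le t\mid\tau_0>t),
\]
as in Example \ref{ex:prototype}. By (P2), the risk is strictly increasing in $u$. By (P3), it is continuous under uniform convergence of forcings with bounded speeds and a common time window.

\section{Symmetric Trough, Arbitrary Noise Version}

In this section we assume, in addition to (A), that
\begin{itemize}
\item[(S)] $f$ is even, and $f'\ge0$ on $[0,\infty)$.
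\end{itemize}

\begin{problem}\label{prob:main}
Given $M,L>0$, maximize $\Pi[\lambda]$ among all forcings of speed at most $M$ and arclength at most $L$.
\end{problem}

Rescaling time by $\eps$ replaces $f$ by $f/\eps$ and preserves (A), (S) and the risk. We therefore take $\eps=1$ in the lemmas and proofs of this section. Put $\mathcal L=\partial_y^2+f\partial_y+k$ and
\[
\eta=\frac{q_0}{\psi_0},\qquad \alpha=\frac{\phi_0}{\Phi_0},\qquad
\sigma=\alpha+\eta-f,\qquad b=\alpha+\eta+\sigma.
\]
Equation \eqref{eq:q0} and $\mathcal L\psi_0=0$ give
\begin{equation}\label{eq:riccati}
\alpha\eta=k,\qquad \eta'=\sigma\eta,\qquad \alpha'=-\sigma\alpha,\qquad
\sigma'=\sigma(\eta-\alpha)-f'.
\end{equation}

\begin{lemma}\label{lem:coeff}
We have $\Phi_0(y)=\psi_0(-y)$ and $\alpha(y)=\eta(-y)$. The function $\sigma$ is even, positive and bounded, and $\sigma\psi_0$ is decreasing on $[0,\infty)$. In particular $b>0$.
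\end{lemma}

\begin{proof}
Since $f$ is even, $\chi(y)=\Phi_0(-y)$ solves $\mathcal L\chi=0$. The Wronskian formula gives $(\chi/\psi_0)'=Ce^V/\psi_0^2$. As $y\to-\infty$ we have $\chi/\psi_0\to1$ and $e^V\to\infty$, so $C=0$ and $\chi=\psi_0$. This proves the symmetry statements.

By \eqref{eq:riccati}, $(\sigma\Phi_0\psi_0)'=-f'\Phi_0\psi_0$. Also $\sigma\Phi_0\psi_0=\phi_0\psi_0+\Phi_0q_0-f\Phi_0\psi_0$ vanishes at $+\infty$. Therefore
\[
(\sigma\Phi_0\psi_0)(y)=\int_y^\infty f'\Phi_0\psi_0>0\qquad\text{for }y\ge0.
\]
So $\sigma>0$ everywhere, and $\alpha$ is decreasing. For $y\ge0$ we get $\eta-\alpha\ge f-2\alpha(0)$, and hence $f'\le C(\eta-\alpha)$ for large $y$. Since $(\Phi_0\psi_0)'=-(\eta-\alpha)\Phi_0\psi_0$, the displayed formula gives $\sigma\le C$ for large $y$. Finally, $(\sigma\psi_0)'=-(\sigma\alpha+f')\psi_0<0$ on $[0,\infty)$.
\end{proof}

Now let $\lambda$ be a non-decreasing forcing. Its future is recorded by
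\[
\psi(t,y)=e^{k(T-t)}\,\E\big[\psi_0(y_T)\mid y_t=y\big],
\]
where $T\ge t$ is any time after which $u$ vanishes. We have $0<\psi\le\psi_0$, with $\psi=\psi_0$ once the forcing has ended, and
\begin{equation}\label{eq:backward}
-\partial_t\psi=\mathcal L\psi+u\psi'.
\end{equation}
Let $\check\psi$ be the same function for the reversed control $u(-t)$. The past is recorded by $\Phi(t,y)=\check\psi(-t,-y)$. It equals $\Phi_0$ until the forcing begins, and since $f$ is even it satisfies
\begin{equation}\label{eq:forward}
\partial_t\Phi=\Phi''-(f+u)\Phi'+k\Phi.
\end{equation}
The two coordinates of our plane curve are
\[
F=-\frac{\psi'}{\eta}-\psi,\qquad P=\frac{\Phi'}{\alpha}-\Phi.
\]
Note that $F=0$ once the forcing has ended. By Lemma \ref{lem:coeff}, $P(t,y)=\check F(-t,-y)$, where $\check F$ belongs to the reversed control.

We record the regularity of these functions. In the coordinate $x=y-\lambda(t)$, the drift and its $x$-derivatives are locally Lipschitz in $t$. By interior Schauder theory \cite{Friedman}, $\psi$ and all its $x$-derivatives are $C^{1,2}$ in $(t,x)$, and \eqref{eq:backward} holds for almost every $t$. On parabolic cylinders of radius $e^{-C(1+|y|)}$ the rescaled coefficients and their derivatives are bounded, by (A). The interior estimates therefore give
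\[
|\partial_y^j\psi(t,y)|\le C_je^{C_j|y|}\psi_0(y-1).
\]
By Lemma \ref{lem:coeff} and \eqref{eq:riccati}, the functions $\alpha^{\pm1},\eta^{\pm1}$ and their derivatives grow at most exponentially. Thus $\psi$, $F$ and their derivatives grow at most exponentially at $-\infty$, and decay faster than any exponential at $+\infty$. The reverse holds for $\Phi$ and $P$. This justifies the differentiations under the integral sign and the integrations by parts below.

\begin{lemma}\label{lem:darboux}
We have
\begin{equation}\label{eq:factor}
\mathcal L\psi=-\eta F'-kF.
\end{equation}
Let $\Sigma=\sigma(F+\psi)$, and let $Y$ solve $dY=(b(Y)+u)\,ds+\sqrt2\,dW$ with $Y_t=y$. Then
\begin{equation}\label{eq:duhamel}
F(t,y)=\int_t^Tu(s)\,e^{k(s-t)}\,\E\,\Sigma(s,Y_s)\,ds.
\end{equation}
The function $F$ is non-negative, and bounded on bounded time intervals. If $\int_t^\infty u>0$, then $F(t,\cdot)>0$.
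\end{lemma}

\begin{proof}
Differentiating $\psi'=-\eta(F+\psi)$ gives
\[
\psi''+f\psi'=\eta(\eta-\sigma-f)(F+\psi)-\eta F'=-k(F+\psi)-\eta F',
\]
which is \eqref{eq:factor}. Write $\mathcal D\chi=-\chi'/\eta-\chi$, so that $F=\mathcal D\psi$. From \eqref{eq:factor} and \eqref{eq:riccati},
\[
\mathcal D\mathcal L\psi=F''+bF'+kF,\qquad \mathcal D(\psi')=F'+\sigma(F+\psi).
\]
Applying $\mathcal D$ to \eqref{eq:backward} therefore yields
\[
-\partial_tF=F''+(b+u)F'+kF+u\Sigma,\qquad F(T,\cdot)=0.
\]
Apply It\^o's formula to $e^{k(s-t)}F(s,Y_s)$, stopped when $Y$ leaves a large interval. The drift of $Y$ is positive, so $Y_s\ge y-\sqrt2\,\sup_{r\le T}|W_r-W_t|$. Together with the growth and decay of $F$ and $\Sigma$, this lets us remove the stopping by dominated convergence. We obtain \eqref{eq:duhamel}.

The same argument, with the bounded coefficient $u\sigma$ moved into the exponential, gives
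\[
F(t,y)=\E\int_t^Tu(s)\,\sigma(Y_s)\,\psi(s,Y_s)\,
\exp\Big(\int_t^s\big(k+u(r)\sigma(Y_r)\big)\,dr\Big)\,ds.
\]
The remaining claims follow from this formula.
\end{proof}

The transformation has replaced $f$ by the drift $b$, which is positive everywhere. This is what makes the next argument possible.

\begin{lemma}\label{lem:reflection}
For all $t$,
\begin{equation}\label{eq:order}
F(t,x)\ge F(t,y)\qquad\text{whenever }y\ge|x|.
\end{equation}
If $\int_t^\infty u>0$, then $F(t,-y)>F(t,y)$ for all $y>0$.
\end{lemma}

\begin{proof}
Let $d(t)=\sup\{F(t,y)-F(t,x):y\ge|x|\}$. This is non-negative and locally bounded, and we must show that it vanishes. We first claim that
\begin{equation}\label{eq:source}
\Sigma(t,y)-\Sigma(t,x)\le2\|\sigma\|_\infty\,d(t)\qquad\text{whenever }y\ge|x|.
\end{equation}
Suppress $t$ and write $\Sigma=\sigma\psi_0H$, where $H=(F+\psi)/\psi_0>0$. Since $\psi'=-\eta(F+\psi)$, we have $H'=F'/\psi_0$. For $0\le x\le y$, Lemma \ref{lem:coeff} gives
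\[
\Sigma(y)-\Sigma(x)\le\sigma(y)\psi_0(y)\int_x^y\frac{F'}{\psi_0}
=\sigma(y)\big(F(y)-F(\xi)\big)\le\|\sigma\|_\infty\,d
\]
for some $\xi\in[x,y]$. The equality is the second mean value theorem for the positive increasing weight $1/\psi_0$. Next, $\sigma$ is even and $\psi'<0$, so for $x<0$,
\begin{equation}\label{eq:strict}
\Sigma(|x|)-\Sigma(x)<\sigma(x)\big(F(|x|)-F(x)\big)\le\|\sigma\|_\infty\,d.
\end{equation}
The two estimates together prove \eqref{eq:source}. It also holds for $y=\infty$, since $\Sigma\ge0$.

Given $y\ge|x|$, start two copies $X,Y$ of the process in Lemma \ref{lem:darboux} from $x$ and $y$. Drive them by opposite Brownian increments until they meet, and by the same increments afterwards. Before they meet we have $X<Y$ and, until $Y$ blows up,
\[
d(X+Y)=\big(b(X)+b(Y)+2u\big)\,ds\ge0.
\]
So at every time either $X_s=Y_s$ or $Y_s\ge|X_s|$. From \eqref{eq:duhamel} and \eqref{eq:source},
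\[
d(t)\le2\|\sigma\|_\infty\int_t^Tu(s)\,e^{k(s-t)}\,d(s)\,ds.
\]
Gronwall's inequality gives $d=0$.

For strictness, take $x=-y<0$. We now know that $\Sigma(s,X_s)\ge\Sigma(s,Y_s)$ at all times. With positive probability $X$ stays negative on $[t,T]$. On this event the copies never meet, and \eqref{eq:strict} gives $\Sigma(s,X_s)>\Sigma(s,|X_s|)\ge\Sigma(s,Y_s)$. Now apply \eqref{eq:duhamel}.
\end{proof}

\begin{lemma}\label{lem:area}
Let $\Phi,P$ belong to a non-decreasing forcing at some time. Let $\psi,F$ belong to a possibly different non-decreasing forcing at a possibly different time. Then
\[
\int\Phi'\,\mathcal L\psi\,dy=k\int FP'\,dy\ge0.
\]
The inequality is strict exactly when the first forcing has begun and the second has not yet ended.
\end{lemma}

\begin{proof}
We have $\eta\Phi'=k(P+\Phi)$. By \eqref{eq:factor},
\[
\int\Phi'\,\mathcal L\psi=-k\int\big(PF'+(\Phi F)'\big)=k\int FP'.
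\]
Split the last integral at $0$ and integrate by parts on the right half:
\[
\int FP'=\int_0^\infty\big(F(-y)P'(-y)-P(y)F'(y)\big)\,dy-P(0)F(0).
\]
Integrating the derivative of $P(-y)F(y)$ gives
\[
P(0)F(0)=\int_0^\infty\big(F(y)P'(-y)-P(-y)F'(y)\big)\,dy.
\]
Consequently
\[
\int FP'=\int_0^\infty\Big[\big(F(-y)-F(y)\big)P'(-y)+\big(P(y)-P(-y)\big)\big(-F'(y)\big)\Big]\,dy.
\]
All four factors are non-negative, by \eqref{eq:order} for $F$ and for $\check F$.

If the first forcing has begun, then $\int_0^\infty P'(-y)\,dy=P(0)>0$. If the second has not ended, then $F(-y)>F(y)$ for $y>0$. When both hold, the integral is positive. Otherwise $P$ or $F$ vanishes identically.
\end{proof}

\begin{definition}
A \textbf{slowdown} of $\lambda$ is a forcing $\lambda\circ h$, where $h:\R\to\R$ is Lipschitz and onto, with $0\le\dot h\le1$. Intervals on which $\dot h=0$ are inserted pauses.
\end{definition}

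\begin{theorem}[Symmetric Trough, Arbitrary Noise Version]\label{thm:symmetric}
Assume \textup{(A)} and \textup{(S)}, and let $\eps,M,L>0$ be arbitrary.
\begin{enumerate}
\item If $\lambda$ is a non-decreasing forcing of arclength $L$, then every slowdown satisfies $\Pi[\lambda\circ h]\le\Pi[\lambda]$. Equality holds exactly when $\dot h=1$ almost everywhere on $\{0<\lambda\circ h<L\}$.
\item The linear ramp $\lambda_{M,L}$ solves Problem \ref{prob:main}, and its time translates are the only solutions.
\item Suppose the system starts with density $\phi_0$ at time $0$. Then under any forcing of speed at most $M$ and arclength at most $L$,
\[
\Prob(\tau>t)\ge\big(1-\Pi(M,L)\big)\,e^{-kt}\qquad\text{for all }t\ge0.
\]
The constant $1-\Pi(M,L)$ cannot be improved.
\item For $0<\gamma<1$ let $m_\gamma(L)=\inf\{M>0:\Pi(M,L)\ge\gamma\}$. The arclengths with $0<m_\gamma(L)<\infty$ form a nonempty open interval, on which $m_\gamma$ is continuous and strictly decreasing. For such $L$, every forcing of arclength at most $L$ and risk at least $\gamma$ has speed at least $m_\gamma(L)$. Equality holds exactly for the translates of $\lambda_{m_\gamma(L),L}$.
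\end{enumerate}
\end{theorem}

\begin{proof}
(1) Let $\Phi,P$ belong to $\lambda\circ h$, and let $\psi,F$ belong to $\lambda$. Consider
\[
J(t)=\int\Phi'(t,y)\,\psi(h(t),y)\,dy.
\]
Both factors refer to the same position $\lambda(h(t))$ of the forcing. We may therefore differentiate in the coordinate $x=y-\lambda(h(t))$, where the terms containing $u$ are absent from \eqref{eq:backward} and \eqref{eq:forward}. The first factor evolves by the adjoint $\mathcal L^*$, and the second by $-\dot h\mathcal L$. Hence
\[
\dot J=(1-\dot h)\int\Phi'\,\mathcal L\psi\,dy\qquad\text{almost everywhere.}
\]
For large negative $t$ we have $J=\int\phi_0\psi=N(1-\Pi[\lambda])$. For large positive $t$ we have $J=\int\Phi'\psi_0$. The same computation, with $\lambda\circ h$ in place of $\lambda$ and the identity in place of $h$, shows that this last integral equals $N(1-\Pi[\lambda\circ h])$. Thus
\[
\Pi[\lambda]-\Pi[\lambda\circ h]=\frac kN\int\big(1-\dot h(t)\big)\int F(h(t),y)\,P'(t,y)\,dy\,dt.
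\]
By Lemma \ref{lem:area}, the inner integral is positive when $0<\lambda(h(t))<L$, and zero otherwise.

(2) Given an admissible $u$, choose a compactly supported $\bar u$ with $|u|\le\bar u\le M$ and $\int\bar u=L$. Let $\bar\lambda$ be the corresponding forcing. Then $\Pi[\lambda]\le\Pi[\bar\lambda]$, with equality only if $u=\bar u$ almost everywhere. On the interval $\{0<\bar\lambda<L\}$ put $h=\bar\lambda/M$, and extend $h$ continuously with slope $1$. Then $\bar\lambda=\lambda_{M,L}\circ h$ is a slowdown of the ramp. By (1), $\Pi[\bar\lambda]\le\Pi(M,L)$, with equality only if $\bar u=M$ almost everywhere on that interval.

(3) Fix $t$. By (P2) we may replace $u$ by $|u|\mathbf 1_{[0,t]}$. Solve \eqref{eq:sde} backward from the value $z$ at time $t$, and denote minus its value at time $t-s$ by $\check y_s$. Since $f$ is even, $\check y$ solves \eqref{eq:sde} from $-z$ with the reversed control and a reversed Brownian motion. Solutions do not cross, so $y_t<z$ exactly when $y_0<-\check y_t$. Therefore
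\[
\Prob(y_t<z)=\E\Phi_0(-\check y_t)=\E\psi_0(\check y_t)=e^{-kt}\Phi(t,z),
\]
and $e^{kt}\Prob(\tau>t)=\Phi(t,\infty)$. Since $(\Phi/\Phi_0)'=\alpha P/\Phi_0\ge0$, we have $\Phi(t,\cdot)\le\Phi(t,\infty)\Phi_0$. It follows that
\[
N(1-\Pi[\lambda])=\int\Phi'\psi_0=\int\Phi q_0\le\Phi(t,\infty)\int\Phi_0q_0=Ne^{kt}\,\Prob(\tau>t).
\]
Now apply (2). The ramp attains the constant as $t\to\infty$, by \eqref{eq:risk}.

(4) The function $\Pi(M,L)$ is continuous, and by (2) it is strictly increasing in each variable. Its level set $\{\Pi=\gamma\}$ is therefore the graph of a continuous, strictly decreasing function of $L$ over an open interval, and this function is $m_\gamma$. The level set is nonempty, since $\Pi(L,L)\to0$ as $L\to0$, while $\Pi(L,L)\to1$ as $L\to\infty$ by \eqref{eq:risk} with $T=1$. The remaining claims follow from (2).
\end{proof}

\begin{remark}
Suppose a non-decreasing Lipschitz profile reaches its limits $0$ and $L$ only asymptotically. Define its risk as the increasing limit, as $\delta\downarrow0$, of the risks of the controls $\dot\lambda\,\mathbf 1_{\{\delta<\lambda<L-\delta\}}$. This truncation commutes with slowdowns, so the inequalities in (1) and (2) persist in non-strict form. In particular, the risk in Example \ref{ex:prototype} is non-decreasing in $r$ and at most $\Pi(rL^2/4,L)$, for every $\eps$.
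\end{remark}

\section{General Scalar, Weak Noise Version}

We now restore $\eps$, drop (S), and assume in addition to (A) that
\begin{itemize}
\item[(B)] $f$ has exactly two zeros $a<\beta$, and $f<0$ between them.
\end{itemize}
Thus $a$ has the one-sided basin $(-\infty,\beta)$. Put $g=-f$ and $\mu=\max g$, and normalize $V(a)=0$.

Fix $M>0$ and a regular value $\theta\in(0,\mu)$ of $g$. The set $\{g>\theta\}$ is a union of finitely many intervals, which we call the \textbf{troughs deeper than $\theta$}. Let $n$ be their number, and let $y_-<y_+$ be their outermost endpoints. On $[a,\beta]$ define
\[
v=\begin{cases}\sqrt{(g-M)^2+4M\theta}&\text{if }g>\theta,\\ g&\text{if }g\le\theta,\end{cases}
\qquad
p=\begin{cases}\frac12(g-M+v)&\text{if }g>\theta,\\ g&\text{if }g\le\theta,\end{cases}
\]
and put $p=0$ outside $[a,\beta]$. Set
\begin{equation}\label{eq:constants}
L=\int_{\{g>\theta\}}\frac Mv\,dy,\qquad
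\mathcal A=\int_a^\beta p\,dy-\theta L,\qquad
T_\theta=\int_{y_-}^{y_+}\frac{dy}v.
\end{equation}

\begin{remark}\label{rem:range}
The level $\theta$ parameterizes the arclength. Suppose $f$ has finitely many critical points in $[a,\beta]$. Then the integral defining $L$ is continuous and strictly decreasing in $\theta$, and tends to $0$ as $\theta\to\mu$. As $\theta\to0$ it tends to $\int_a^\beta M/(M+f)\,dy$ if $M>\mu$, and to $\infty$ otherwise. This limit is the deterministic critical arclength of \cite{Zhang}. So regular values account for all but finitely many of the arclengths that are safe at speed $M$ without noise. If there is only one critical point, they account for all of them, and $n=1$.
\end{remark}

Fix $T>T_\theta$, and note that $T_\theta\ge L/M$. Let $\mathcal U$ be the set of controls on $[0,T]$ with $0\le u\le M$ and $\int u\le L$. It is convex, and it is compact and metrizable under uniform convergence of $\lambda$. We write $\Pi[u]$ for the risk. For absolutely continuous paths $y$ define
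\begin{gather*}
\mathcal I(y,u)=I(y(0))+\frac14\int_0^T\big(\dot y-f(y)-u\big)^2dt+K(y(T)),\\
I(z)=V(\min\{z,\beta\}),\qquad K(z)=V(\beta)-V(\max\{z,a\}),
\end{gather*}
and let $\mathcal I(u)=\inf_y\mathcal I(y,u)$. Minimizing an action jointly over path and control is the approach of \cite{SD}. We first carry it out for our constraints, and then deduce the exact form of the maximizers for small positive $\eps$.

\begin{lemma}\label{lem:action}
The minimum of $\mathcal I(y,u)$ over all paths and all $u\in\mathcal U$ is $\mathcal A$. It is attained exactly when $y$ takes values in $(a,\beta)$ and
\[
\dot y=v(y),\qquad y(0)\le y_-,\qquad y(T)\ge y_+,\qquad u=M\mathbf 1_{\{g(y)>\theta\}}.
\]
In this case $\int u=L$, and $u$ determines $y$. The function $\zeta(t)=p(y(t))$ is positive and satisfies $\dot\zeta=-f'(y)\zeta$. It exceeds $\theta$ on $n$ intervals of total length $L/M$, and equals $\theta$ only at their endpoints, where $\dot\zeta\ne0$.
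\end{lemma}

\begin{proof}
The function $p$ is Lipschitz, satisfies $\theta<p<g$ where $g>\theta$, and solves
\begin{equation}\label{eq:hj}
p^2+fp+M(p-\theta)^+=0
\end{equation}
on $\R$. With $\xi=\dot y-f(y)-u$, this gives the identity
\[
\tfrac14\xi^2=p\dot y-\theta u+\big(\tfrac12\xi-p\big)^2+\big[M(p-\theta)^+-(p-\theta)u\big].
\]
The last two terms are non-negative. Moreover $I(z)\ge\int_{-\infty}^zp$, with equality exactly on $[a,y_-]$. Likewise $K(z)\ge\int_z^\infty p$, with equality exactly on $[y_+,\beta]$. Adding these relations yields $\mathcal I(y,u)\ge\mathcal A$.

Equality requires the two endpoint conditions and $\dot y=f+u+2p$. It also requires $u=M$ where $g(y)>\theta$, and $u=0$ where $g(y)<\theta$. Near $a$ and $\beta$ the equation reads $\dot y=|f(y)|$, so these are rest points and the path stays strictly between them. Its velocity is bounded below by a positive constant, so it spends no time in the finite set $\{g=\theta\}$. Hence $\dot y=v(y)$. Conversely, such paths exist because $T>T_\theta$. They have $\int u=L$ by \eqref{eq:constants}, and so give equality. The first switching time of $u$ determines the path.

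Finally, differentiating \eqref{eq:hj} gives $vp'=-f'p$ on $(a,\beta)\setminus\{g=\theta\}$. This is the equation for $\zeta$. Its remaining properties hold because $p-\theta$ has the sign of $g-\theta$, and $\theta$ is a regular value.
\end{proof}

\begin{lemma}\label{lem:weak}
As $\eps\to0$, we have $k\to0$ and $N\to1$, and $\phi_0\,dy$ converges to the point mass at $a$. The function $\psi_0$ tends to $1$ on $(-\infty,\beta)$ and to $0$ on $(\beta,\infty)$. Locally uniformly,
\[
-\eps\log\phi_0\to I,\qquad -\eps\log q_0\to K.
\]
Uniformly on $\R$, $\phi_0\le e^{(o(1)-V)/\eps}$ and $q_0\le e^{(o(1)-K)/\eps}$.
\end{lemma}

\begin{proof}
We use Laplace's method. On unbounded domains the upper bounds come from $\int e^{\Theta/\eps}\le e^{(1/\eps-1)\sup\Theta}\int e^\Theta$, which holds for $\eps\le1$. By \eqref{eq:q0} and monotonicity,
\[
\psi_0(a)\ge\frac k\eps\,\psi_0(a)\int_{-\infty}^ae^{-V/\eps}\int_a^\infty e^{V/\eps},
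\]
so $k\le e^{(o(1)-V(\beta))/\eps}$. For $y<\beta$ it follows that
\[
1-\psi_0(y)\le\frac k\eps\iint_{x<z<y}e^{(V(z)-V(x))/\eps}\,dx\,dz\to0,
\]
because $V(z)-V(x)\le V(\max\{y,a\})<V(\beta)$ on this domain. Similarly $\delta(\beta)\to0$, so $Z(\infty)/Z(\beta)\to1$ by \eqref{eq:Ztail}. Therefore $\phi_0$ concentrates at $a$ and $N\to1$. Also $\eps\log Z(y)\to-V(\min\{y,a\})$, locally uniformly and at $y=\infty$.

Since $\int_a^\infty q_0=\psi_0(a)\to1$, equation \eqref{eq:q0} now forces $\eps\log k\to-V(\beta)$. This gives the limit for $q_0$. By integration, $\eps\log\psi_0(y)\to V(\max\{y,\beta\})-V(\beta)$, which gives the limit for $\phi_0$. The global bounds follow from $\psi_0\le1$, from $Z\le Z(\infty)$ for $y\ge a$, and from
\[
e^{V(y)/\eps}Z(y)\le\int_{-\infty}^ye^{V(y)-V(x)}\,dx\le C\qquad\text{for }y\le a.\qedhere
\]
\end{proof}

\begin{remark}
For any arclength $\ell>\beta-a$, the deterministic threshold $m_c(\ell)$ of \cite{Zhang} is the slope $m$ at which the ramp $\lambda_{m,\ell}$ carries $a$ exactly to $\beta$. By Lemma \ref{lem:weak} and \eqref{eq:risk}, as $\eps\to0$ the risk $\Pi(m,\ell)$ tends to $0$ for $m<m_c(\ell)$, and to $1$ for $m>m_c(\ell)$. When (S) also holds, it follows that $m_\gamma(\ell)\to m_c(\ell)$ for every $\gamma\in(0,1)$.
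\end{remark}

The sensitivity of the risk to the control at time $t$ is
\[
S_u(t)=N^{-1}e^{kT}\,\E\Big[q_0(y_T)\exp\int_t^Tf'(y_s)\,ds\,;\ \tau>T\Big].
\]

\begin{lemma}\label{lem:sensitivity}
For $u,\tilde u\in\mathcal U$, the function $S_u$ is positive and $C^1$, and the derivative of $\Pi$ at $u$ in the direction $\tilde u-u$ is $\int_0^T(\tilde u-u)S_u\,dt$.

Suppose $\eps\to0$ and $u_\eps\to u$ in $\mathcal U$. Then $-\eps\log S_{u_\eps}(t)\to\mathcal I(u)$ uniformly in $t$, and the infimum defining $\mathcal I(u)$ is attained. If it is attained at a unique path $y^*$, then also
\[
\dot S_{u_\eps}(t)/S_{u_\eps}(t)\to-f'(y^*(t))\qquad\text{uniformly in }t.
\]
\end{lemma}

\begin{proof}
On $\{\tau>T\}$ put $\Xi=1+y_0^-+y_T^++\|w\|$. By (P1), $\sup_t|y_t|\le C\Xi$. We have $\int_0^Tf(y_s)\,ds=y_T-y_0-\lambda(T)-w(T)$, and $f$ is bounded below. So (A) gives
\begin{equation}\label{eq:weights}
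\int_0^T|f'(y_s)|\,ds\le C\Xi,\qquad \sup_t|f'(y_t)|\le e^{C\Xi},
\end{equation}
with $C$ independent of $\eps$ and $u$.

Along a segment of controls, $\psi_0(y_T)$ is continuous by (P3). Where $y_T<\infty$, the variational equation gives its derivative as
\[
-q_0(y_T)\int_0^T(\tilde u-u)(t)\exp\Big(\int_t^Tf'(y_s)\,ds\Big)\,dt.
\]
By \eqref{eq:weights} and the decay of $q_0$, this tends to $0$ as $y_T\to\infty$, and it is dominated by a multiple of the integrable variable $e^{C(y_0^-+\|w\|)}$. We may therefore differentiate \eqref{eq:risk} under the expectation. In the same way, $\dot S_u(t)$ is obtained by inserting the factor $-f'(y_t)$ in the expectation defining $S_u$.

Now let $\eps\to0$. The global bounds of Lemma \ref{lem:weak} and the Gaussian tail of $\|w\|$ give
\[
\E\big[q_0(y_T)e^{C\Xi};\ \tau>T,\ \Xi>r\big]\le e^{-c(r)/\eps}
\]
for large $r$ and small $\eps$, where $c(r)\to\infty$ as $r\to\infty$. On $\{\Xi\le r\}$ the quantities in \eqref{eq:weights} are bounded independently of $\eps$, and the path stays in a fixed compact set. After cutting $f$ off outside that set, the path is a Lipschitz function of $(y_0,\lambda+w)$ in the uniform norm.

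By Schilder's theorem \cite[Theorem 5.2.3]{DZ}, $w$ satisfies the large deviation principle with rate $\frac14\int\dot w^2$. It is independent of $y_0$, whose local rate is $I$ by Lemma \ref{lem:weak}. The contraction principle and Varadhan's lemma \cite[Sections 4.2 and 4.3]{DZ} now give, for every closed set $\mathcal C$ of paths,
\[
\limsup_{\eps\to0}\ \eps\log\E\big[q_0(y_T)e^{C\Xi};\ y\in\mathcal C\big]\le-\inf_{y\in\mathcal C}\mathcal I(y,u).
\]
They also give the matching lower bound for open sets, with $e^{-C\Xi}$ in place of $e^{C\Xi}$. This proves the first limit.

A bound on $\mathcal I(y,u)$ bounds $y(0)^-$, $y(T)^+$ and $\int\dot w^2$, where $\dot w=\dot y-f(y)-u$. It therefore bounds the path, and the sublevel sets of $\mathcal I(\cdot,u)$ are compact. So the infimum is attained. If $y^*$ is the only minimizer, the infimum outside any uniform neighborhood of $y^*$ is strictly larger. Paths outside that neighborhood then contribute $o(S_{u_\eps}(t))$ to both $S_{u_\eps}(t)$ and $\dot S_{u_\eps}(t)$, uniformly in $t$. This proves the second limit.
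\end{proof}

\begin{theorem}[General Scalar, Weak Noise Version]\label{thm:general}
Assume \textup{(A)} and \textup{(B)}. Let $M>0$, let $\theta\in(0,\mu)$ be a regular value of $-f$, and let $n$ be the number of troughs deeper than $\theta$. Define $L,\mathcal A,T_\theta$ by \eqref{eq:constants}, and fix $T>T_\theta$. Consider the forcings of speed at most $M$ and arclength at most $L$ whose derivative vanishes outside $[0,T]$. Among them the risk attains a maximum $\Pi^*$, and the following hold.
\begin{enumerate}
\item $-\eps\log\Pi^*\to\mathcal A$ as $\eps\to0$.
\item For all sufficiently small $\eps$, every maximizer consists of exactly $n$ linear ramps of slope $M$ and total height $L$, separated by pauses. In particular, if $n=1$, the maximizers are exactly the translates of $\lambda_{M,L}$ that fit in the window.
\item If $n\ge2$, there is $c>0$ such that $\Pi(M,L)\le e^{-c/\eps}\,\Pi^*$ for all sufficiently small $\eps$.
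\end{enumerate}
\end{theorem}

\begin{proof}
Maximizers exist by continuity and compactness. The risk is strictly increasing in $u$ and $MT>L$, so every maximizer lies in $\mathcal U$ and has $\int u=L$.

The first limit in Lemma \ref{lem:sensitivity} holds along every convergent sequence in the compact metric space $\mathcal U$. It is therefore uniform on $\mathcal U$, and $\mathcal I(u)$ is continuous. Since $\Pi[u]=\int_0^1\int_0^Tu\,S_{su}\,dt\,ds$, we obtain
\begin{equation}\label{eq:exponent}
-\eps\log\Pi[u]\to\min_{0\le s\le1}\mathcal I(su),
\end{equation}
uniformly over those $u\in\mathcal U$ with $\int u=L$. By Lemma \ref{lem:action}, the right side is at least $\mathcal A$, with equality exactly for the controls described there. This proves (1). It also proves (3), because for $n\ge2$ the ramp is not one of those controls.

For (2), take any sequence $\eps\to0$ and maximizers $u_\eps$. Pass to a subsequence with $u_\eps\to u$. By (1) and \eqref{eq:exponent}, $u$ is one of the controls in Lemma \ref{lem:action}, so it has a unique minimizing path. Let $\zeta$ be the associated function. By Lemma \ref{lem:sensitivity},
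\[
\zeta_\eps:=\zeta(0)\,S_{u_\eps}/S_{u_\eps}(0)\to\zeta\qquad\text{in }C^1[0,T].
\]
Recall that $\zeta$ meets the level $\theta$ transversally. Fix a small $\kappa>0$. For small $\eps$ and every level $c$ with $|c-\theta|\le\kappa$, the set $\{\zeta_\eps>c\}$ consists of exactly $n$ separated intervals, and $\{\zeta_\eps=c\}$ is finite. The measure of $\{\zeta_\eps>c\}$ is continuous in $c$. It is less than $L/M$ at $c=\theta+\kappa$, and, since $T>T_\theta$, greater than $L/M$ at $c=\theta-\kappa$. Choose $c$ at which it equals $L/M$, and put $\tilde u=M\mathbf 1_{\{\zeta_\eps>c\}}$.

Since $u_\eps$ is a maximizer and $\int\tilde u=\int u_\eps$, Lemma \ref{lem:sensitivity} gives
\[
0\ge\int_0^T(\tilde u-u_\eps)\,\zeta_\eps\,dt=\int_0^T(\tilde u-u_\eps)(\zeta_\eps-c)\,dt.
\]
The last integrand is non-negative, so $u_\eps=\tilde u$ almost everywhere. Thus no sequence of maximizers with $\eps\to0$ can violate (2).
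\end{proof}

\begin{remark}
In Example \ref{ex:two}, every $\theta\in(\frac14,\frac{25}{64})$ has $n=2$. That vector field is even, so the monotonicity in (S) cannot be omitted from Theorem \ref{thm:symmetric}. Theorem \ref{thm:general} and Remark \ref{rem:range} show that a single trough need not be symmetric when the noise is weak, the window is fixed and the forcing is deterministically safe. The admissible noise level there may depend on $M$, $L$ and $T$. We have not determined whether the ramp is optimal for every asymmetric single trough at every noise level.
\end{remark}

\end{document}
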